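# A Short Convergence Proof for Decentralized Composite Optimization with Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Prox-LEAD is a decentralized stochastic proximal gradient algorithm that tolerates unbiased compression of any precision. The main theorem of Li, Liu, Tang, Yan, and Yuan (2021) states that it converges linearly to a neighborhood of the solution. We give a short proof of this theorem with the same assumptions, parameter range, and constants. We read the dual variable and the compression memory as two moving averages, the second fed by the residual of the first. One identity then describes both, and a round of compressed communication is bounded by four lines that telescope. The same bound gives the Loopless SVRG and SAGA theorems, with a better dependence on the compression constant.

**Keywords:** decentralized optimization, communication compression, proximal gradient method, Lyapunov analysis, variance reduction

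## 1. Introduction

When many machines train a model together, exchanging information often costs more than computing it. Two standard remedies are to communicate only with neighbors and to compress the messages. The algorithm Prox-LEAD of Li et al. (2021) uses both to solve

$$
\underset{\mathbf x\in\mathbb R^p}{\text{minimize}}\quad \frac1n\sum_{i=1}^n f_i(\mathbf x)+r(\mathbf x) \tag{1}
$$

on a connected network of $n$ nodes. The smooth function $f_i$ is private to node $i$, and the proper closed convex function $r$ is known to all nodes. In the *general stochastic setting*, $f_i(\mathbf x)=\mathbb E_{\xi_i\sim\mathcal D_i}f_i(\mathbf x,\xi_i)$. In the *finite-sum setting*, $f_i=\frac1m\sum_{j=1}^m f_{ij}$.

The main convergence result for Prox-LEAD is Theorem 5 of Li et al. (2021). Its proof derives separate relations for four coupled sequences and merges them in stages, carrying the compression error through each stage. We show that most of this work can be avoided.

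**Contribution.**

- We give a self-contained proof of that theorem at full strength (Theorem 3). The whole argument consists of Section 2.1, Lemmas 1 and 2, and a substitution of parameters.
- The proof has no need for the auxiliary constant that the original analysis introduces to compare two weighted norms. As a result, it also gives a contraction at a boundary value of the parameters where the original factor equals one (Remark 4).
- The two variance reduction theorems of Li et al. (2021) follow from one further paragraph (Theorem 5). A different choice of parameters lowers the dependence of the complexity on the compression constant $C$ from $C^{3/2}$ to $C$ (Corollary 6).

Sections 1.1 and 1.2 cover earlier work and notation. Section 2 recalls and rewrites the algorithm, and Section 3 lists the assumptions on the objective. Section 4 contains the proofs and compares them with the original ones.

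### 1.1 Related Work

Prox-LEAD extends LEAD (Liu et al., 2021), which treats $r=0$. Both compress the difference between a message and a stored estimate of it, as in DIANA (Mishchenko et al., 2019). Related methods for smooth problems include COLD (Zhang et al., 2021), CEDAS (Huang and Pu, 2023), and CED-EF (Alghunaim and Yuan, 2026). Sharma et al. (2023) use the same communication procedure for saddle-point problems. Guo et al. (2026) study proximal methods that skip communication at random. These works analyze other algorithms or settings, and the only proof of the Prox-LEAD theorem that we know is the original one.

Our ingredients have precedents. The Lyapunov function is that of Li et al. (2021), with two weights left free. With a scalar weight, identity (6) below is the textbook formula for the squared norm of a convex combination, which they also use for the compression memory. With a matrix weight it is, after a change of variables, the central identity in the uncompressed analysis of Alghunaim et al. (2020, equation (30) of the arXiv version). Treating a dual variable as a control variate with a noisy update is familiar from ProxSkip (Mishchenko et al., 2022) and RandProx (Condat and Richtárik, 2022). Lemma 2 is the standard estimate for a stochastic gradient step (Gower et al., 2019; Gorbunov et al., 2020). The joint treatment of SAGA (Defazio et al., 2014) and Loopless SVRG (Kovalev et al., 2020) follows Hofmann et al. (2015). What we add is the arrangement of Prox-LEAD as two copies of one recursion, and the resulting telescoping proof of a sharper one-step inequality.

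### 1.2 Notation

Row $i$ of $\mathbf X\in\mathbb R^{n\times p}$ is the vector $\mathbf x_i$ held by node $i$. We set $\mathbf F(\mathbf X)=\sum_i f_i(\mathbf x_i)$ and $\mathbf R(\mathbf X)=\sum_i r(\mathbf x_i)$. Matrices carry the Frobenius inner product, and $\|\mathbf X\|_{\mathbf A}^2=\langle\mathbf X,\mathbf A\mathbf X\rangle$. For a symmetric $\mathbf A\succeq\mathbf 0$, we write $\mathbf A^\dagger$ for its pseudo-inverse, and $\lambda_{\max}(\mathbf A)$ and $\lambda_{\min}(\mathbf A)$ for its largest and smallest *nonzero* eigenvalues. A matrix lies in $\operatorname{range}(\mathbf A)$ if all its columns do. The Bregman distance of $f$ is

$$\mathrm V_f(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle.$$

We use the standard fact that $\mathbf{prox}_{\eta r}(\mathbf x)=\arg\min_{\mathbf y}\{r(\mathbf y)+\frac1{2\eta}\|\mathbf y-\mathbf x\|^2\}$ is nonexpansive. The map $\mathbf{prox}_{\eta\mathbf R}$ applies it to each row.

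## 2. The Algorithm

The network and the compressor enter through the following assumptions, both taken from Li et al. (2021).

**Assumption 1 (Mixing matrix)** *The matrix $\mathbf W\in\mathbb R^{n\times n}$ is symmetric, and $w_{ij}=0$ for distinct non-adjacent nodes $i,j$. Moreover $\mathbf W\mathbf 1=\mathbf 1$, the eigenvalue $1$ is simple, and all other eigenvalues lie in $(-1,1)$.*

**Assumption 2 (Unbiased compression)** *For some $C\ge0$ and all $\mathbf x\in\mathbb R^p$, the random map $\mathcal Q$ satisfies $\mathbb E\mathcal Q(\mathbf x)=\mathbf x$ and $\mathbb E\|\mathcal Q(\mathbf x)-\mathbf x\|^2\le C\|\mathbf x\|^2$.*

In Algorithm 1, $\mathcal Q$ acts row by row and SGO is the gradient oracle of Section 2.2. Both use fresh randomness at each call.

---

**Algorithm 1** Prox-LEAD (Li et al., 2021)

Choose $\eta,\alpha,\gamma>0$ and $\mathbf X^0,\mathbf H^1$. Set $\mathbf D^1=\mathbf 0$, and obtain $\mathbf X^1$ from $\mathbf X^0$ by one stochastic proximal gradient step. For $k=1,2,\dots$:

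1. $\mathbf G^k=\mathrm{SGO}(\mathbf X^k)$
2. $\mathbf Z^{k+1}=\mathbf X^k-\eta\mathbf G^k-\eta\mathbf D^k$
3. $\hat{\mathbf Z}^{k+1}=\mathbf H^k+\mathcal Q(\mathbf Z^{k+1}-\mathbf H^k)$
4. $\mathbf H^{k+1}=(1-\alpha)\mathbf H^k+\alpha\hat{\mathbf Z}^{k+1}$
5. $\mathbf D^{k+1}=\mathbf D^k+\frac{\gamma}{2\eta}(\mathbf I-\mathbf W)\hat{\mathbf Z}^{k+1}$
6. $\mathbf V^{k+1}=\mathbf Z^{k+1}-\frac\gamma2(\mathbf I-\mathbf W)\hat{\mathbf Z}^{k+1}$
7. $\mathbf X^{k+1}=\mathbf{prox}_{\eta\mathbf R}(\mathbf V^{k+1})$

---

The original listing also stores $\mathbf W\mathbf H^k$, so that only compressed vectors need to be sent. The iterates are the same.

### 2.1 Prox-LEAD as Two Moving Averages

Put $\mathbf B=\frac\gamma2(\mathbf I-\mathbf W)$ and $\beta=\lambda_{\max}(\mathbf B)$. Let $\mathbf x^*$ solve (1), and define

$$
\mathbf X^*=\mathbf 1(\mathbf x^*)^\top,\qquad
\mathbf D^*=-\Big(\mathbf I-\tfrac1n\mathbf 1\mathbf 1^\top\Big)\nabla\mathbf F(\mathbf X^*),\qquad
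\mathbf Z^*=\mathbf X^*-\eta\nabla\mathbf F(\mathbf X^*)-\eta\mathbf D^*. \tag{2}
$$

(Equation (11) of Li et al. (2021) prints $\mathbf D^*$ with the opposite sign. The sign in (2) is the one their proof uses.)

Every row of $\mathbf Z^*$ equals $\mathbf x^*-\frac\eta n\sum_i\nabla f_i(\mathbf x^*)$. Hence $\mathbf B\mathbf Z^*=\mathbf 0$, and the optimality of $\mathbf x^*$ gives $\mathbf X^*=\mathbf{prox}_{\eta\mathbf R}(\mathbf Z^*)$. Also, $\mathbf D^*$ and all $\mathbf D^k$ lie in $\operatorname{range}(\mathbf B)=\mathbf 1^\perp$.

Fix $k$. We denote the $n\times p$ error matrices by plain letters:

$$
\begin{gathered}
u=\mathbf X^k-\mathbf X^*-\eta\big(\mathbf G^k-\nabla\mathbf F(\mathbf X^*)\big),\qquad
d=\eta(\mathbf D^k-\mathbf D^*),\qquad h=\mathbf H^k-\mathbf Z^*,\\
z=\mathbf Z^{k+1}-\mathbf Z^*,\qquad v=\mathbf V^{k+1}-\mathbf Z^*,\qquad e=\hat{\mathbf Z}^{k+1}-\mathbf Z^{k+1}.
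\end{gathered} \tag{3}
$$

Let $d^+$ and $h^+$ be the next values of $d$ and $h$. Line 2 says that $z=u-d$, and lines 4–6 become

$$
\begin{aligned}
d^+&=\bar d+\mathbf Be, &\qquad \bar d&:=d+\mathbf B(u-d),\\
h^+&=\bar h+\alpha e, & \bar h&:=h+\alpha(z-h),\\
v&=\bar v-\mathbf Be, & \bar v&:=z-\mathbf Bz.
\end{aligned} \tag{4}
$$

Let $\mathbb E_{\mathcal Q}$ be the expectation over the compression in iteration $k$, given everything before it. Under $\mathbb E_{\mathcal Q}$ the matrices $u,d,h,z$ are fixed, and Assumption 2 gives

$$
\mathbb E_{\mathcal Q}\,e=\mathbf 0,\qquad \mathbb E_{\mathcal Q}\|e\|^2\le C\|z-h\|^2. \tag{5}
$$

Up to noise, then, $d$ is a moving average of $u$, with residual $z$. In turn $h$ is a moving average of $z$, and its residual $z-h$ controls the noise.

Both averages obey one identity. For symmetric $\mathbf 0\preceq\mathbf A\preceq\mathbf I$, any $s\in\operatorname{range}(\mathbf A)$, and any $t$,

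$$
\|s+\mathbf A(t-s)\|_{\mathbf A^\dagger}^2=\|s\|_{\mathbf A^\dagger}^2-\|s\|^2+\|t\|^2-\|t-s\|_{\mathbf I-\mathbf A}^2. \tag{6}
$$

Indeed, since $\mathbf A\mathbf A^\dagger s=s$, both sides equal $\|s\|_{\mathbf A^\dagger}^2+2\langle s,t-s\rangle+\|t-s\|_{\mathbf A}^2$.

### 2.2 Stochastic Gradient Oracle

In the general stochastic setting, row $i$ of $\mathrm{SGO}(\mathbf X)$ is $\nabla f_i(\mathbf x_i,\xi_i)$ with $\xi_i\sim\mathcal D_i$.

In the finite-sum setting, node $i$ keeps reference points $\tilde{\mathbf x}_{i1},\dots,\tilde{\mathbf x}_{im}$, draws $l$ uniformly from $\{1,\dots,m\}$, and returns

$$
\nabla f_{il}(\mathbf x_i)-\nabla f_{il}(\tilde{\mathbf x}_{il})+\frac1m\sum_{j=1}^m\nabla f_{ij}(\tilde{\mathbf x}_{ij}).
$$

SAGA then replaces $\tilde{\mathbf x}_{il}$ by $\mathbf x_i$. Loopless SVRG keeps its $m$ reference points equal and replaces them all by $\mathbf x_i$ with probability $q\in(0,1]$. If we set $q=1/m$ for SAGA, then in both schemes each reference point is replaced with probability $q$.

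## 3. Assumptions on Regularity

The remaining assumptions are also those of Li et al. (2021).

**Assumption 3 (Variance at the solution)** *In the general stochastic setting, $\mathbb E\nabla f_i(\mathbf x,\xi_i)=\nabla f_i(\mathbf x)$ for all $\mathbf x$, and $\mathbb E\|\nabla f_i(\mathbf x^*,\xi_i)-\nabla f_i(\mathbf x^*)\|^2\le\sigma_i^2$. We write $\sigma^2=\frac1n\sum_i\sigma_i^2$.*

**Assumption 4 (Strong convexity and smoothness)** *There are $\mu,L>0$ such that, for all $i,j,\mathbf x,\mathbf y$, we have $\mathrm V_{f_i}(\mathbf x,\mathbf y)\ge\frac\mu2\|\mathbf x-\mathbf y\|^2$ and*

$$
\begin{aligned}
\mathbb E\|\nabla f_i(\mathbf x,\xi_i)-\nabla f_i(\mathbf y,\xi_i)\|^2&\le2L\,\mathrm V_{f_i}(\mathbf x,\mathbf y)&&\text{in the general stochastic setting},\\
\|\nabla f_{ij}(\mathbf x)-\nabla f_{ij}(\mathbf y)\|^2&\le2L\,\mathrm V_{f_{ij}}(\mathbf x,\mathbf y)&&\text{in the finite-sum setting}.
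\end{aligned}
$$

In either setting, Jensen's inequality gives $\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|^2\le2L\,\mathrm V_{f_i}(\mathbf x,\mathbf y)$. Adding the same bound with $\mathbf x,\mathbf y$ exchanged shows that $\nabla f_i$ is $L$-Lipschitz, so $\mu\le L$.

## 4. Convergence Analysis

We prove one lemma for the communication and one for the gradient step, and then apply them in the two settings. Let $\mathbb E_k$ be the expectation given everything before iteration $k$. For weights $\theta\ge0$ and $M>0$, which appear only in the analysis, define

$$
\Phi^k=M\|\mathbf X^k-\mathbf X^*\|^2+\|d\|_{\mathbf B^\dagger}^2+\frac\theta\alpha\|h\|^2,\qquad
\rho=\max\Big\{\frac{1-\eta\mu}{M},\ 1-\lambda_{\min}(\mathbf B),\ 1-\alpha\Big\}. \tag{7}
$$

**Lemma 1 (Communication step)** *Let Assumptions 1 and 2 hold, let $\alpha\in(0,1]$, and suppose that*

$$
M\le1-\theta,\qquad \beta+2\theta\le1,\qquad 2\beta C\le\theta\big(1-(1+C)\alpha\big). \tag{8}
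$$

*Then*

$$
\mathbb E_{\mathcal Q}\Phi^{k+1}\le\|u\|^2+\big(1-\lambda_{\min}(\mathbf B)\big)\|d\|_{\mathbf B^\dagger}^2+(1-\alpha)\frac\theta\alpha\|h\|^2.
$$

**Proof** Consider the quadratic form $\Psi(a,b,c)=(1-\theta)\|a\|^2+\|b\|_{\mathbf B^\dagger}^2+\frac\theta\alpha\|c\|^2$. The proximal map is nonexpansive, so $\|\mathbf X^{k+1}-\mathbf X^*\|\le\|v\|$ and $\Phi^{k+1}\le\Psi(v,d^+,h^+)$. Since $e$ has mean zero, (4) gives

$$
\mathbb E_{\mathcal Q}\Phi^{k+1}\le\Psi(\bar v,\bar d,\bar h)+\mathbb E_{\mathcal Q}\Psi(-\mathbf Be,\mathbf Be,\alpha e).
$$

The right side is the sum of the left sides of

$$
\begin{aligned}
\|\bar d\|_{\mathbf B^\dagger}^2&=\|u\|^2-\|z\|_{\mathbf I-\mathbf B}^2+\|d\|_{\mathbf B^\dagger}^2-\|d\|^2, &&\text{(a)}\\
(1-\theta)\|\bar v\|^2&\le\|z\|_{\mathbf I-\mathbf B}^2-\theta\|z\|^2, &&\text{(b)}\\
\tfrac\theta\alpha\|\bar h\|^2&=\theta\|z\|^2-\theta(1-\alpha)\|z-h\|^2+(1-\alpha)\tfrac\theta\alpha\|h\|^2, &&\text{(c)}\\
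\mathbb E_{\mathcal Q}\Psi(-\mathbf Be,\mathbf Be,\alpha e)&\le\theta(1-\alpha)\|z-h\|^2. &&\text{(d)}
\end{aligned}
$$

Line (a) is (6) for $(\mathbf A,s,t)=(\mathbf B,d,u)$, and line (c) is $\theta$ times (6) for $(\alpha\mathbf I,h,z)$. In (b), the left side is at most $(1-\theta)\|z\|^2-(2-2\theta-\beta)\|z\|_{\mathbf B}^2$ because $\mathbf B^2\preceq\beta\mathbf B$, and $2-2\theta-\beta\ge1$ by (8). In (d), the left side is at most $(\beta^2+\beta+\theta\alpha)C\|z-h\|^2$ by (5), and $\beta^2\le\beta$ together with (8) gives the bound.

Add the four lines. All terms containing $z$ cancel, and $\|d\|^2\ge\lambda_{\min}(\mathbf B)\|d\|_{\mathbf B^\dagger}^2$ finishes the proof. ∎

Let $\mathbf G_*^k$ be the output that the oracle would give at $\mathbf X^*$, using the samples and reference points of iteration $k$. Put $N^k=\mathbb E_k\|\mathbf G_*^k-\nabla\mathbf F(\mathbf X^*)\|^2$ and $S^k=\mathrm V_{\mathbf F}(\mathbf X^k,\mathbf X^*)\ge0$.

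**Lemma 2 (Gradient step)** *Under Assumption 4, and Assumption 3 in the general stochastic setting,*

$$
\mathbb E_k\|u\|^2\le(1-\eta\mu)\|\mathbf X^k-\mathbf X^*\|^2-2\eta(1-2\eta L)S^k+2\eta^2N^k.
$$

**Proof** The oracle is unbiased, so Assumption 4 gives

$$
\begin{aligned}
\mathbb E_k\langle\mathbf X^k-\mathbf X^*,\mathbf G^k-\nabla\mathbf F(\mathbf X^*)\rangle&=S^k+\mathrm V_{\mathbf F}(\mathbf X^*,\mathbf X^k)\ge S^k+\tfrac\mu2\|\mathbf X^k-\mathbf X^*\|^2,\\
\mathbb E_k\|\mathbf G^k-\nabla\mathbf F(\mathbf X^*)\|^2&\le2\,\mathbb E_k\|\mathbf G^k-\mathbf G_*^k\|^2+2N^k\le4LS^k+2N^k.
\end{aligned}
$$

Expand $\|u\|^2$ using (3) and insert these two bounds. ∎

Under (8), the two lemmas combine to give

$$
\mathbb E_k\Phi^{k+1}\le\rho\,\Phi^k-2\eta(1-2\eta L)S^k+2\eta^2N^k. \tag{9}
$$

### 4.1 The General Stochastic Setting

The main theorem is the case $\theta=\sqrt C\alpha$ of (9). When $C=0$, quotients by $C$ or $\sqrt C$ are read as $+\infty$.

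**Theorem 3 (Prox-LEAD)** *Let Assumptions 1–4 hold, and run Algorithm 1 with*

$$
0<\eta\le\frac1{2L},\qquad 0<\alpha<\min\Big\{\frac{\eta\mu}{\sqrt C},\frac1{1+C}\Big\},
$$

$$
0<\gamma\le\frac1{\lambda_{\max}(\mathbf I-\mathbf W)}\min\Big\{\frac{2\eta\mu-2\sqrt C\alpha}{\eta\mu},\ \frac{\alpha-(1+C)\alpha^2}{\sqrt C}\Big\}.
$$

*For any $M$ in the nonempty interval $(1-\eta\mu,\,1-\sqrt C\alpha]$, let*

$$
\Phi^k=M\|\mathbf X^k-\mathbf X^*\|^2+\frac{2\eta^2}{\gamma}\|\mathbf D^k-\mathbf D^*\|_{(\mathbf I-\mathbf W)^\dagger}^2+\sqrt C\|\mathbf H^k-\mathbf Z^*\|^2.
$$

*Then, for all $k\ge1$,*

$$
\frac1n\mathbb E\Phi^{k+1}\le\rho^k\frac1n\mathbb E\Phi^1+\frac{2\eta^2\sigma^2}{1-\rho},\qquad
\rho=\max\Big\{\frac{1-\eta\mu}{M},\ 1-\frac\gamma2\lambda_{\min}(\mathbf I-\mathbf W),\ 1-\alpha\Big\}<1.
$$

**Proof** With $\theta=\sqrt C\alpha$, these $\Phi^k$ and $\rho$ agree with (7). The choice of $M$ gives $M\le1-\theta$ and $\rho<1$.

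The first bound on $\gamma$ says that $\beta\le1-\theta/(\eta\mu)$. Since $\eta\mu\le\frac12$, this gives $\beta+2\theta\le1$. The second bound on $\gamma$ is the last condition in (8) when $C>0$, and that condition is trivial when $C=0$.

Thus (9) holds. As $2\eta L\le1$ and $N^k\le n\sigma^2$, it yields

$$
\mathbb E\Phi^{k+1}\le\rho\,\mathbb E\Phi^k+2n\eta^2\sigma^2. \tag{10}
$$

Iterate (10) and sum the geometric series. ∎

**Remark 4** *Theorem 5 of Li et al. (2021) is the statement above with $M$ equal to*

$$
M_0=1-\frac{\sqrt C\alpha}{1-\beta}\qquad(M_0=1\text{ if }C=0).
$$

*Clearly $M_0\le1-\sqrt C\alpha$, and the first bound on $\gamma$ gives $M_0\ge1-\eta\mu$. So $M_0$ is admissible in Theorem 3 unless $C>0$ and $\gamma$ equals that bound. In this boundary case (10) still holds with $M_0$, but with $\rho=1$, so the original statement has to exclude it. The choice $M=1-\sqrt C\alpha$ covers this case too, and it never gives a larger $\rho$.*

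### 4.2 Finite-sum Setting with Variance Reduction

For the finite-sum oracles, the noise $N^k$ is controlled by

$$T^k=\frac1m\sum_{i=1}^n\sum_{j=1}^m\mathrm V_{f_{ij}}(\tilde{\mathbf x}_{ij}^k,\mathbf x^*)\ge0.$$

**Theorem 5 (Loopless SVRG and SAGA)** *Let Assumptions 1, 2, and 4 hold, and let $\eta=\frac1{6L}$. Suppose that $\alpha\in(0,1]$ and that (8) holds. With $\Phi^k$ and $\rho$ as in (7), the function $\widetilde\Phi^k=\Phi^k+\frac2{9qL}T^k$ satisfies*

$$
\mathbb E\widetilde\Phi^{k+1}\le\max\Big\{\rho,\,1-\frac q2\Big\}\,\mathbb E\widetilde\Phi^k.
$$

**Proof** Row $i$ of $\mathbf G_*^k-\nabla\mathbf F(\mathbf X^*)$ is the random vector $\nabla f_{il}(\mathbf x^*)-\nabla f_{il}(\tilde{\mathbf x}_{il}^k)$ minus its mean. A variance is at most the second moment, so $N^k\le2LT^k$ by Assumption 4. Now (9) and the replacement rule for the reference points give

$$
\mathbb E_k\Phi^{k+1}\le\rho\,\Phi^k-\frac2{9L}S^k+\frac1{9L}T^k,\qquad
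\mathbb E_kT^{k+1}=qS^k+(1-q)T^k.
$$

Add $\frac2{9qL}$ times the second relation to the first. Then $S^k$ cancels, and $T^k$ has coefficient $\frac2{9qL}(1-\frac q2)$. ∎

To state explicit rates, let $\kappa_f=L/\mu$ and $\kappa_g=\lambda_{\max}(\mathbf I-\mathbf W)/\lambda_{\min}(\mathbf I-\mathbf W)$.

**Corollary 6** *Let Assumptions 1, 2, and 4 hold, and let $\eta=\frac1{6L}$. Then $\mathbb E\widetilde\Phi^{k+1}\le(1-1/K)^k\,\mathbb E\widetilde\Phi^1$ in each of the following cases.*

*(i) Take $\alpha=\frac1{12(1+C)\kappa_f}$, $\gamma=\frac{\min\{1,\,1/(\sqrt C\kappa_f)\}}{24(1+C)\lambda_{\max}(\mathbf I-\mathbf W)}$, $\theta=\sqrt C\alpha$, $M=M_0$, and*

$$
K=\max\big\{48\sqrt C(1+C)\kappa_f\kappa_g,\ 12(1+C)\kappa_f,\ 48(1+C)\kappa_g,\ 2/q\big\}.
$$

*(ii) Take $\alpha=\frac1{2(1+C)}$, $\gamma=\frac{\min\{1,\,1/(24C\kappa_f)\}}{\lambda_{\max}(\mathbf I-\mathbf W)}$, $\theta=\frac1{12\kappa_f}$, $M=1-\theta$, and*

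$$
K=\max\big\{48C\kappa_f\kappa_g,\ 12\kappa_f,\ 2\kappa_g,\ 2(1+C),\ 2/q\big\}.
$$

**Proof** In both cases $M\le1-\theta$, $\beta\le\frac12$, $\theta\le\frac1{12}$, $(1+C)\alpha\le\frac12$, and $2\beta C\le\frac\theta2$. So (8) holds.

Also $1-M\le\frac1{12\kappa_f}=\frac{\eta\mu}2$. In case (i) this follows from $1-M_0\le2\theta$ and $2\sqrt C\le1+C$. Hence $(1-\eta\mu)/M\le1-\frac1{12\kappa_f}$. The other terms of $K$ come from $\alpha$, $q/2$, and $\lambda_{\min}(\mathbf B)=\beta/\kappa_g$. ∎

Case (i) gives Theorems 8 and 9 of Li et al. (2021), with iterations numbered from $1$ as in Algorithm 1. Case (ii) reaches accuracy $\epsilon$ in

$$
\mathcal O\Big(\big(\kappa_f+\kappa_g+C\kappa_f\kappa_g+q^{-1}\big)\log\frac1\epsilon\Big)
$$

iterations. For full gradients ($m=q=1$), this matches the order that Liu et al. (2021) obtained for $r=0$.

### 4.3 Connection with Existing Proofs

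Lemma 1 replaces Lemmas 3 and 4 of Li et al. (2021). Both proofs bound the same Lyapunov function, which is part of the statement. Three changes make ours shorter.

First, the compression error is separated once, at the start. The original proof separates it in each of the dual, primal, and memory relations, and then tracks it in several weighted norms. Here lines (a)–(c) are deterministic, and the noise appears only in line (d).

Second, the dual variable needs no analysis of its own. The original proof expands the errors of $\mathbf Z$ and $\mathbf D$ separately, cancels their cross terms, and then makes a third computation for $\mathbf H$. In the form (4), these become two uses of (6). Each use leaves a negative residual term that pays for the next line, which is why the sum telescopes.

Third, line (b) replaces the two matrix comparisons $(\mathbf I-\mathbf B)^2\preceq\mathbf I-\mathbf B$ and $M_0(\mathbf I-\mathbf B)\preceq(1-\theta)\mathbf I-\mathbf B$. Making them one after the other introduces $M_0$ and loses the boundary case in Remark 4. We use $M_0$ only to recover the original statements.

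All our results concern fixed parameters. We do not address the separate diminishing-stepsize result of Li et al. (2021, Theorem 7), in which $\mathbf Z^*$ and the weights of $\Phi^k$ change with $k$.

## 5. Conclusion

The dual variable and the compression memory of Prox-LEAD follow the same averaging recursion, and the residual of the first drives the second. This reduces the main convergence theorem to one identity, a telescoping sum of four lines, and the usual estimate for a stochastic gradient step. The same inequality covers both variance reduction schemes and improves their complexity bounds.
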